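# Model-based dominance of the Fay–Herriot and REML estimators without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study empirical Bayes estimation of a normal mean with known sampling covariance. The mean has a normal prior whose precision matrix, possibly singular, has rank $r$ and is known up to a variance component. The Fay–Herriot model with $m$ areas and $p$ covariates has $r=m-p$. Risk is the precision-weighted total squared error, averaged over the sampling errors and the random effects. For arbitrary sampling variances, covariates and precision matrix, we prove that the estimator of Fay and Herriot dominates the direct estimator if and only if $r\ge4$. The REML estimator does so whenever $r\ge27$. Both results are exact in finite samples. In the worst design, the fraction of the Bayes improvement lost by estimating the variance component is of order $1/r$ for REML, of order $1/\sqrt r$ for the Fay–Herriot method, and unbounded for the Prasad–Rao method.

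*Keywords:* empirical best linear unbiased predictor, ensemble minimaxity, relative savings loss, restricted maximum likelihood, singular prior, small area estimation

*2020 MSC:* 62C12, 62C20, 62J07

## 1. Introduction

Efron and Morris [5] justified the estimator of James and Stein [8] by an exact calculation. With equal sampling variances and a normal prior, estimating the prior variance costs only a small fraction of what the Bayes rule gains over the sample mean. Fay and Herriot [6] carried the method over to unequal variances and covariates. Their estimator and its restricted maximum likelihood (REML) version are now standard in small area estimation; see Rao and Molina [14].

The exact calculation did not carry over, because the variance component is now estimated by solving a nonlinear equation or maximizing a likelihood that may have several modes. Mean squared errors are instead evaluated by the expansions of Prasad and Rao [13], Datta and Lahiri [3] and Datta, Rao and Smith [4], which assume many areas with comparable variances. This leaves a basic question. When the model is correct, is the estimator used in practice always better than the direct estimator?

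Nakada, Kubokawa, Ghosh and Karmakar [12] took up this question for singular normal priors, which also cover serial and spatial smoothing. Their answers depend on the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of the standardized prior covariance. For a fixed mean, the Fay–Herriot estimator is minimax if $\sum_j\lambda_r/\lambda_j\ge r/2+2$; see also Shinozaki and Chang [15] and Kubokawa and Strawderman [10]. For the risk averaged over the random effects, Proposition 8 of [12] gives dominance up to second order. Without covariates it requires $\sum_j\lambda_r/\lambda_j\ge2$ for REML, and a stronger condition for the Fay–Herriot and Prasad–Rao methods.

Exact dominance in the averaged risk is called ensemble minimaxity. Brown, Nie and Xie [2] and Maruyama, Brown and George [11] established it for several explicit shrinkage rules. To our knowledge, no published result covers the Fay–Herriot or REML estimator with arbitrary variances.

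We show that, in the averaged risk with precision-weighted loss, neither the approximation nor the eigenvalue conditions are needed for these two estimators. In every design, the Fay–Herriot estimator dominates exactly when $r\ge4$, and the REML estimator dominates when $r\ge27$. We do not settle REML for $4\le r\le26$. We also find the order of the worst-case loss relative to the Bayes rule, which separates the three methods of [12]. In particular, the Prasad–Rao method can fail however large $r$ is.

Section 2 gives the model and examples. Section 3 states the main results, and Section 4 specializes them to small area estimation. Section 5 discusses their limits. The Appendix contains the proofs.

## 2. Empirical Bayes Estimation for Singular Priors

### 2.1. The estimators and their risk

Let $y=\theta+\epsilon$, where $\epsilon\sim\mathcal N_m(0,\Sigma)$ is independent of $\theta$ and $\Sigma$ is known and positive definite. Let $C$ be a known non-negative definite matrix of rank $r\ge1$. The prior density is proportional to $\exp\{-\theta^\top C\theta/(2\tau^2)\}$. We assume only what this density says about contrasts, namely
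$$
C\theta\sim\mathcal N_m(0,\tau^2C),\qquad \tau^2\ge0\ \text{unknown}. \tag{1}
$$
The component of $\theta$ in the null space of $C$ may be fixed or random.

Following [12], write $\Sigma^{1/2}C\Sigma^{1/2}=H\Lambda^{-1}H^\top$, where $H^\top H=I_r$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Put
$$
z=H^\top\Sigma^{-1/2}y,\qquad \eta=H^\top\Sigma^{-1/2}\theta=\Lambda H^\top\Sigma^{1/2}C\theta .
$$
Then $z\mid\eta\sim\mathcal N_r(\eta,I_r)$ and $\eta\sim\mathcal N_r(0,\tau^2\Lambda)$. For $s\ge0$, let
$$
\widehat\theta(s)=y-\Sigma^{1/2}H(I_r+s\Lambda)^{-1}z .
$$
The Bayes estimator, or best linear unbiased predictor, is $\widehat\theta(\tau^2)$. We consider three estimators of $\tau^2$.

- The Fay–Herriot estimator $\hat\tau^2_{\rm FH}$ is the solution $s\ge0$ of $\sum_jz_j^2/(1+s\lambda_j)=r$, and is zero if there is none.
- The REML estimator $\hat\tau^2_{\rm RE}$ is a global minimizer over $s\ge0$ of $\sum_j\{z_j^2/(1+s\lambda_j)+\log(1+s\lambda_j)\}$.
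- The Prasad–Rao estimator is $\hat\tau^2_{\rm PR}=\max\{0,\,r^{-1}\sum_j(z_j^2-1)/\lambda_j\}$.

The corresponding empirical Bayes estimators are denoted by $\widehat\theta^{\rm FH}$, $\widehat\theta^{\rm RE}$ and $\widehat\theta^{\rm PR}$. They are evaluated by
$$
R(\tau^2,\widehat\theta)=E[(\widehat\theta-\theta)^\top\Sigma^{-1}(\widehat\theta-\theta)], \tag{2}
$$
where the expectation is over both $\theta$ and $\epsilon$. The direct estimator $y$ has risk $m$.

The relative savings loss of Efron and Morris [5] is
$$
\mathrm{RSL}=\frac{R(\tau^2,\widehat\theta(\hat\tau^2))-R(\tau^2,\widehat\theta(\tau^2))}{R(\tau^2,y)-R(\tau^2,\widehat\theta(\tau^2))}.
$$
An estimator improves on $y$ precisely when $\mathrm{RSL}<1$. Define
$$
B_j=\frac1{1+\tau^2\lambda_j},\qquad w_j=B_jz_j^2,\qquad x_j(s)=\frac{1+\tau^2\lambda_j}{1+s\lambda_j}.
$$
The $w_j$ are independent $\chi^2_1$ variables, and $B_1\le\dots\le B_r$. Since $E[\eta_j\mid z]=(1-B_j)z_j$, we have
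$$
\mathrm{RSL}=\frac{E\big[\sum_jB_jw_j\{x_j(\hat\tau^2)-1\}^2\big]}{\sum_jB_j}. \tag{3}
$$

### 2.2. Examples: area-level models and smoothing

**Example 1** (Ordinary and spatial Fay–Herriot models). Let $\theta=X\beta+v$ and $\Sigma=D=\mathrm{diag}(D_1,\dots,D_m)$, where $X$ is $m\times p$. Suppose that $Av\sim\mathcal N_m(0,\tau^2A)$, where $A$ is non-negative definite and $X^\top AX$ is non-singular. The ordinary model has $A=I_m$, and the spatial model of [12] takes a graph Laplacian. For every $\beta$, assumption (1) holds with
$$
C=A-AX(X^\top AX)^{-1}X^\top A,\qquad r=\mathrm{rank}(A)-p .
$$
For $s>0$, the vector $\widehat\theta(s)$ minimizes $(y-\theta)^\top D^{-1}(y-\theta)+\theta^\top C\theta/s$, and $\theta^\top C\theta=\min_\beta(\theta-X\beta)^\top A(\theta-X\beta)$. It is therefore the usual predictor, with $\beta$ estimated by generalized least squares. The minimum value is the weighted residual sum of squares $\sum_jz_j^2/(1+s\lambda_j)$, and $z$ is a full set of error contrasts. Thus $\hat\tau^2_{\rm FH}$ and $\hat\tau^2_{\rm RE}$ are the usual estimators.

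**Example 2** (Smoothing). Let $\Sigma=\sigma^2I_m$, so that (2) is proportional to the ordinary mean squared error. The penalty $\theta^\top C\theta=\sum_i(\theta_i-2\theta_{i+1}+\theta_{i+2})^2$ has $r=m-2$, and $\lambda_1/\lambda_r$ is unbounded as $m$ grows. The Laplacian of a connected weighted graph, used in multi-task averaging, has $r=m-1$.

## 3. Conditions for Dominance

For the Fay–Herriot method, dominance is decided by the rank alone.

**Theorem 1.** *Assume (1), and let $\Sigma$ and $C$ be arbitrary.*

(i) *If $r\ge4$, then $R(\tau^2,\widehat\theta^{\rm FH})<R(\tau^2,y)$ for every $\tau^2\ge0$.*

(ii) *If $r\le3$, then $R(\tau^2,\widehat\theta^{\rm FH})>R(\tau^2,y)$ for all sufficiently large $\tau^2$.*

The next theorem makes no assumption on the number of modes of the restricted likelihood.

**Theorem 2.** *Assume (1), and let $\Sigma$ and $C$ be arbitrary. If $r\ge27$, then $R(\tau^2,\widehat\theta^{\rm RE})<R(\tau^2,y)$ for every $\tau^2\ge0$.*

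We next ask how much of the Bayes improvement is retained. Let $M_r(\hat\tau^2)$ be the supremum of (3) over all $\tau^2\ge0$ and all $\lambda_1\ge\dots\ge\lambda_r>0$.

**Theorem 3.** *There are absolute constants $K_1,K_2>0$ such that*
$$
\begin{aligned}
&\text{(i)}&& \frac2{r-2}\le M_r(\hat\tau^2_{\rm RE})\le\frac{K_1}r &&\text{for } r\ge15,\\
&\text{(ii)}&& \frac{K_2}{\sqrt r}\le M_r(\hat\tau^2_{\rm FH})\le\sqrt{\frac2{r-2}}+\frac2{r-2} &&\text{for } r\ge4,\\
&\text{(iii)}&& M_r(\hat\tau^2_{\rm PR})=\infty &&\text{for } r\ge2 .
\end{aligned}
$$

**Remark 1.** By (i), for $r\ge15$ the total risk of $\widehat\theta^{\rm RE}$ exceeds that of the Bayes estimator by at most $K_1r^{-1}\sum_jB_j\le K_1$. This holds even in designs where $\tau^2$ cannot be estimated consistently, so that the second-order expansions do not apply. Our value of $K_1$ is large, and Theorem 2 is proved by a different argument.

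**Remark 2.** Let $0<q_1\le\dots\le q_r$, and consider the loss $\sum_jq_j(\hat\eta_j-\eta_j)^2$ with $\hat\eta=H^\top\Sigma^{-1/2}\widehat\theta$. This replaces $B_j$ by $q_jB_j$ in (3). Theorems 1 and 2 and the upper bounds in Theorem 3 hold for all such losses, and we prove them in this form.

## 4. Application to Small Area Estimation

**Corollary 1.** *In Example 1, let $\widehat\theta=\widehat\theta^{\rm FH}$ with $\mathrm{rank}(A)-p\ge4$, or $\widehat\theta=\widehat\theta^{\rm RE}$ with $\mathrm{rank}(A)-p\ge27$. For all $\beta$, all $\tau^2\ge0$ and all positive $D_1,\dots,D_m$,*
$$
\sum_{i=1}^m E[(\hat\theta_i-\theta_i)^2]/D_i<m .
$$
*If $A=I_m$ and $p=0$, then also $\sum_iE[(\hat\theta_i-\theta_i)^2]<\sum_iD_i$.*

The first inequality restates Theorems 1 and 2. For the second, order the areas by their variances. Then $\lambda_j=1/D_j$, and Remark 2 applies with $q_j=D_j$. In the terminology of [2, 11], the maximum likelihood empirical Bayes estimator shrinking towards zero is therefore ensemble minimax for arbitrary variances when $m\ge27$.

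These guarantees concern a sum over areas, and they do not extend to each area separately.

**Proposition 1.** *Let $A=I_m$, $p=0$ and $m\ge2$. For each of $\widehat\theta^{\rm FH}$ and $\widehat\theta^{\rm RE}$, there are $D_1,\dots,D_m$ and $\tau^2$ such that $E[(\hat\theta_1-\theta_1)^2]>D_1$.*

## 5. Concluding Remarks

Under a correct normal model with known sampling covariance, the Fay–Herriot estimator ($r\ge4$) and the REML estimator ($r\ge27$) improve on the direct estimator in the risk (2), whatever the design. Of the three methods, only REML keeps the order $1/r$ of the equal-variance case in all designs.

The results make no claim about the risk at a fixed $\theta$, which is the subject of the minimaxity conditions in [12, 15]. The threshold for REML cannot be below 4, since REML coincides with the Fay–Herriot method when the eigenvalues are equal. We expect that 4 is the true threshold, but have not proved it.

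## A. Appendix

**Notation.** Let $\nu_j=q_jB_j$, a non-decreasing sequence, and put
$$
\mathcal R=\sum_j\nu_jw_j\{x_j(\hat\tau^2)-1\}^2,
$$
so that $\mathrm{RSL}=E[\mathcal R]/\sum_j\nu_j$. If $\tau^2=0$, then $0<x_j\le1$ and $\mathrm{RSL}<1$. Also, RSL is continuous in $\tau^2$ by dominated convergence. We may therefore assume $\tau^2>0$.

Let $S=\sum_jw_j$ and $\omega_j=w_j/S$. Then $S\sim\chi^2_r$ is independent of $\omega$. We write $\langle a\rangle=\sum_j\omega_ja_j$. The symbol $E^*$ denotes integration over $S\sim\chi^2_{r+2}$ with $\omega$ fixed. Thus $E[SF(S,\omega)\mid\omega]=rE^*[F]$, and
$$
E^*[r/S]=1,\qquad E^*[(r/S-1)^2]=2/(r-2)\quad(r\ge3). \tag{4}
$$

By *Chebyshev's inequality* we mean the following fact. Under any probability weights, two sequences that are monotone in the same direction have non-negative covariance, and two that are monotone in opposite directions have non-positive covariance.

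With $c=s/\tau^2$, we have $x_j(s)=x(B_j)$ for $x(B)=1/\{c+(1-c)B\}$. As functions of $B\in(0,1)$:

- $Bx(B)$ is non-decreasing and at most one;
- $|x(B)-1|=|1-c|(1-B)x(B)$ is non-increasing;
- $x(B)$ is non-increasing and at least one if $c\le1$, and is non-decreasing and at most one if $c\ge1$.

Put $b=\langle B\rangle$, $\bar x=\langle x\rangle$ and $\rho=\langle B(x-1)^2\rangle/b$. The function $\bar x(s)$ is continuous and strictly decreasing, with $\bar x(\tau^2)=1$. Chebyshev's inequality with weights $\omega_jB_j/b$ gives, at $s=\hat\tau^2$,
$$
\mathcal R\le S\langle\nu\rangle\rho . \tag{5}
$$
The first lemma bounds $\rho$ through the single number $\bar x$.

**Lemma 1.** *Let $g(x)=(x-1)(x-2)_+$. For every $s\ge0$:*

(i) $\rho\le|\bar x-1|+g(\bar x)$;

(ii) *if $b>1/4$, then $1-\rho\ge\min\{\bar x,\,2-\bar x,\,4(2-\bar x)\}$;*

(iii) *if $b\le1/4$, then $\rho\le(\bar x-1)^2$.*

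**Proof.** Note that $b(1-\rho)=\langle Bx(2-x)\rangle$. If $c\ge1$, then
$$
b(1-\rho)\ge\langle Bx\rangle\ge b\bar x . \tag{6}
$$
If $c\le1$, Chebyshev's inequality gives $\langle Bx^2\rangle\le\bar x\langle Bx\rangle$, and so
$$
b(1-\rho)\ge(2-\bar x)\langle Bx\rangle,\qquad b\le\langle Bx\rangle\le\min(b\bar x,1). \tag{7}
$$
Parts (i) and (ii) follow from (6) and (7), using the lower bound on $\langle Bx\rangle$ when $\bar x\le2$ and the upper bounds when $\bar x>2$.

For (iii), assume $c\ne1$ and put $B_*=\langle Bx\rangle/\bar x\in(0,1)$. Averaging the identity $cx+(1-c)Bx=1$ shows that $\bar x=x(B_*)$.

Suppose that $B_*>1/2$. Then $c>1$, since (7) would otherwise give $B_*\le b$. By (6), $1-\rho\ge B_*\bar x/b\ge2\bar x$, which implies the claim.

Suppose that $B_*\le1/2$. Let $e(B)=\{x(B)-1\}/(\bar x-1)$. This function is non-increasing, with $e(B_*)=1$ and $\langle e\rangle=1$. Moreover,
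$$
B\{1+e(B)\}-2B_*=(B-B_*)\frac{1-2B_*}{1-B_*}+B_*\frac{1-B}{1-B_*}\Big\{\frac{Bx(B)}{B_*x(B_*)}-1\Big\}.
$$
Both terms on the right are non-negative for $B\ge B_*$ and non-positive for $B\le B_*$. Multiplying by $e(B)-1$ therefore gives $B(e^2-1)\le2B_*(e-1)$. Averaging yields $\langle Be^2\rangle\le b$, which is (iii). $\square$

**Proof of Theorem 1.** The Fay–Herriot equation reads $S\bar x(s)=r$. Hence, at $\hat\tau^2_{\rm FH}$,
$$
\bar x=\min\{r/S,\ \bar x(0)\},\qquad\text{where }\bar x(0)>1. \tag{8}
$$
Since $E[S\langle\nu\rangle]=\sum_j\nu_j$, inequality (5) reduces (i) to showing that $E[S(1-\rho)\mid\omega]>0$ for every $\omega$. Note that $b$ depends only on $\omega$.

If $b\le1/4$, Lemma 1(iii) and (8) give $\rho\le(r/S-1)^2$, with strict inequality when $S<r/\bar x(0)$. By (4),
$$
E[S(1-\rho)\mid\omega]>r\{1-2/(r-2)\}\ge0\qquad(r\ge4).
$$

If $b>1/4$, Lemma 1(ii) and (8) give $S(1-\rho)\ge r\,\ell(S/r)$, where
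$$
\ell(t)=\min(1,\,2t-1,\,8t-4)=1-(2-2t)_+-(3-6t)_+ .
$$
The function $\ell$ is concave, and a sample mean is the average of its leave-one-out means. By Jensen's inequality, $E[\ell(\chi^2_r/r)]$ is thus non-decreasing in $r$. Using $E[(k-\chi^2_4)_+]=k-4+(k+4)e^{-k/2}$ for $k\ge0$, we get
$$
E[\ell(\chi^2_4/4)]=4-4e^{-2}-9e^{-1}>0.14 .
$$
This proves (i).

For (ii), let $\tau^2\to\infty$ with $w$ fixed. Every $B_j$ tends to zero, and (8) gives $x_j\to r/S$. By Fatou's lemma,
$$
\liminf_{\tau^2\to\infty}\mathrm{RSL}\ge E[w_1(r/S-1)^2]=E^*[(r/S-1)^2]. \tag{9}
$$
The right side equals 2 for $r=3$ and is infinite for $r\le2$. $\square$

For REML, $S\bar x$ is no longer fixed by the estimating equation. We remove the dependence on the design by enlarging the family $\{x(s)\}$ to all monotone sequences, in the spirit of Kneip's [9] treatment of ordered smoothers. Define
$$
Q=\sup_{1\ge d_1\ge\dots\ge d_r\ge0}\sum_j\{w_j(2d_j-d_j^2)-2d_j\},\qquad
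T=\sup_{t_1\ge\dots\ge t_r>0}\Big\{\sum_j\log t_j-r\log\langle t\rangle\Big\}.
$$
Both are non-negative, and $T$ depends only on $\omega$.

We use a theorem of Spitzer [16]; see Abramson and Pitman [1] for this form. Consider the least concave majorant, or the greatest convex minorant, of a random walk with $r$ independent and identically distributed continuous steps. The unordered collection of pairs (length, increment) of its faces has the same law as the following collection. The lengths are the cycle lengths of a uniform random permutation of $r$ objects. Given the lengths, the increments are independent sums of that many steps.

The number $N_k$ of cycles of length $k\le r$ satisfies
$$
E[N_k]=1/k,\qquad E[N_kN_l]-I(k=l)/k=I(k+l\le r)/(kl). \tag{10}
$$

**Lemma 2.** *Let $h_r=\sum_{k=1}^r1/k$. Then $E[Q]\le h_r$, $E[T]\le h_r-0.45$ and $\mathrm{Var}(T)\le3h_r+1.43$.*

**Proof.** Write $S_k=w_1+\dots+w_k$. Let $\hat w_j$ and $\check w_j$ be the slopes on $(j-1,j)$ of the concave majorant and the convex minorant of this walk. Summation by parts shows that, for every non-increasing sequence $(a_j)$,
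$$
\sum_j\check w_ja_j\le\sum_jw_ja_j\le\sum_j\hat w_ja_j .
$$

Take $a_j=2d_j-d_j^2$ and maximize term by term. This gives $Q\le\sum_j(\hat w_j-1)_+^2/\hat w_j$, and hence
$$
E[Q]\le\sum_{k=1}^rk^{-1}E[(S_k-k)_+^2/S_k].
$$
Apply the identity $E[(S_k-k)F(S_k)]=2E[S_kF'(S_k)]$ with $F(t)=(1-k/t)_+$. The expectation in the $k$th term equals $2E[(k/S_k)I(S_k>k)]$. This is at most one, because the median of $\chi^2_k$ is below $k$. Thus $E[Q]\le h_r$.

Next, the maximum of $\sum_j(\log t_j-w_jt_j)$ over non-increasing $t$ is attained at $t_j=1/\check w_j$ and equals $-r-\sum_j\log\check w_j$. Maximizing first over a common scale factor shows that it also equals $T-r-r\log(S/r)$. With $\phi_k(t)=t-k-k\log(t/k)$, it follows that
$$
T+\phi_r(S)=\sum_{\text{faces}}\phi_{\text{length}}(\text{increment}), \tag{11}
$$
and the two terms on the left are independent. Let $\psi$ be the digamma function. The standard bounds
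$$
0<\log t-\psi(t)-\frac1{2t}<\frac1{12t^2},\qquad 0<\psi'(t)-\frac1t-\frac1{2t^2}<\frac1{6t^3}
$$
give
$$
E[\phi_k(S_k)]=k\{\log(k/2)-\psi(k/2)\}\in\Big(1,\,1+\frac1{3k}\Big),\qquad
\mathrm{Var}(\phi_k(S_k))=k^2\psi'(k/2)-2k\in\Big(2,\,2+\frac4{3k}\Big).
$$
By (10), the right side of (11) has mean $\sum_kE[\phi_k]/k$ and variance at most $\sum_kE[\phi_k^2]/k$. Therefore
$$
E[T]\le h_r+\frac{\pi^2}{18}-1,\qquad \mathrm{Var}(T)\le3h_r+\frac{\pi^2}3+\frac{\zeta(3)}9-2 ,
$$
which imply the stated bounds. $\square$

**Proof of Theorem 2.** The REML estimator attains the maximum
$$
V(S)=\max_{s\ge0}\Big[\sum_j\log x_j(s)-S\{\bar x(s)-1\}\Big]\ge0 .
$$
Write $\hat x=\bar x(\hat\tau^2_{\rm RE})$.

*Step 1: overestimation.* Suppose that $\hat\tau^2_{\rm RE}>\tau^2$. The numbers $d_j=1-x_j(\hat\tau^2_{\rm RE})$ lie in $[0,1]$ and are non-increasing. They are proportional to $\lambda_j/(1+\hat\tau^2_{\rm RE}\lambda_j)$, so the likelihood equation reads $\sum_jd_j(w_jx_j-1)=0$. Equivalently, $\sum_jw_jd_j^2=\sum_jd_j(w_j-1)$. Hence
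$$
\sum_jw_jd_j^2=\sum_j\{w_j(2d_j-d_j^2)-2d_j\}\le Q ,
$$
and Chebyshev's inequality gives $\mathcal R\le\langle\nu\rangle Q$.

Interchanging $w_j$ and $w_{j+1}$ so that the larger comes first cannot decrease $Q$. By exchangeability, $E[\omega_jQ]$ is therefore non-increasing in $j$. Chebyshev's inequality and Lemma 2 now give
$$
E[\mathcal R\,I(\hat\tau^2_{\rm RE}>\tau^2)]\le\frac{h_r}r\sum_j\nu_j . \tag{12}
$$

*Step 2: underestimation, with $\omega$ fixed.* Let $s\le s'\le\tau^2$. Both $t_j=x_j(s)/x_j(s')$ and $x_j(s')$ are non-increasing in $j$, so that $\bar x(s)\ge\langle t\rangle\bar x(s')$. By the definition of $T$,
$$
\sum_j\log\frac{x_j(s)}{x_j(s')}\le r\log\frac{\bar x(s)}{\bar x(s')}+T . \tag{13}
$$
If $\hat x>2$, choose $s'$ with $\bar x(s')=\hat x/2$. The likelihood at $\hat\tau^2_{\rm RE}$ is at least that at $s'$, so (13) gives $S\hat x/2\le r\log2+T$. Since $g$ is non-decreasing and vanishes on $(0,2]$, we always have
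$$
g(\hat x)\le g\{2(r\log2+T)/S\}. \tag{14}
$$

The function $V$ is convex, with $V'=1-\hat x$ almost everywhere. When $\hat x>1$, inequality (13) with $s'=\tau^2$ gives
$$
V(S)\le T+r\log\hat x-S(\hat x-1)\le T+\phi_r(S).
$$
Let $J(S)=\int_S^\infty\{\hat x(t)-1\}_+\,dt$, regarding $\hat x$ as a function of $S$. Then $J(S)$ is zero if $\hat x(S)\le1$, and equals $V(S)-\inf V$ otherwise. Hence $0\le J\le T+\phi_r$.

The $\chi^2_{r+2}$ density $f$ satisfies $f'(t)=(r/t-1)f(t)/2$, which is positive only for $t<r$. Integration by parts gives
$$
E^*[(\hat x-1)_+]=\int_0^\infty f'J\le\int_0^rf'\,(T+\phi_r)=(T+2)f(r)\le\frac{T+2}{2\sqrt{\pi r}},
$$
where the last step is Stirling's inequality. Combining this with (5), Lemma 1(i) and (14), we obtain
$$
E[\mathcal R\,I(\hat\tau^2_{\rm RE}\le\tau^2)]\le\sum_j\nu_jE[r\omega_jF(T)],\qquad
F(T)=\frac{T+2}{2\sqrt{\pi r}}+E^*\Big[g\Big(\frac{2r\log2+2T}S\Big)\Big]. \tag{15}
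$$
The function $F$ is non-decreasing.

*Step 3: averaging over $\omega$.* Weighting by $r\omega_j$ has the same effect on the law of $\omega$ as adding an independent $G\sim\chi^2_2$ to $w_j$. This addition multiplies each $\langle t\rangle$ by at least $S/(S+G)$, so it increases $T$ by at most $r\log\{(S+G)/S\}$. The latter variable is independent of $\omega$. It has the $\chi^2_2$ distribution, because $S/(S+G)\sim\mathrm{Beta}(r/2,1)$. By Lemma 2, $E[r\omega_jF(T)]\le E[F(T^\circ)]$ for a variable $T^\circ\ge0$ with
$$
E[T^\circ]\le h_r+1.55,\qquad \mathrm{Var}(T^\circ)\le3h_r+5.43 .
$$
Put $\mu=2\log2+2E[T^\circ]/r$. From $g(x)\le(x-3/2)^2$, together with (4), (12) and (15),
$$
\mathrm{RSL}\le\frac{h_r}r+\frac{h_r+3.55}{2\sqrt{\pi r}}+\Big(\mu-\frac32\Big)^2+\frac{2\mu^2}{r-2}+\frac{4(3h_r+5.43)}{r(r-2)} .
$$
For $r\ge27$ the sequence $h_r/\sqrt r$ is decreasing, and $h_{27}<3.9$. Thus $1.38<\mu<1.791$, and the five terms are at most $0.145$, $0.405$, $0.085$, $0.257$ and $0.102$. These bounds sum to $0.994<1$. $\square$

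**Proof of Theorem 3.** *Part (i).* With equal eigenvalues, $\hat\tau^2_{\rm RE}=\hat\tau^2_{\rm FH}$, so the lower bound follows from (4) and (9).

For the upper bound we use the square root of the likelihood ratio, a device of Ibragimov and Has'minskii [7]. Put
$$
\sigma=|s-\tau^2|,\qquad u_j=\frac{\lambda_j}{1+s\lambda_j},\qquad
\gamma_j=\frac{|x_j-1|}{1+x_j}=\frac{\sigma u_j}{1+x_j},\qquad \kappa=\frac14\sum_ju_j\gamma_j .
$$
Both $u_j$ and $\gamma_j$ are non-increasing in $j$. Define
$$
Z(s)=\prod_jx_j^{1/4}e^{-w_j(x_j-1)/4},\qquad \alpha(s)=E[Z(s)]=\prod_j(1-\gamma_j^2)^{1/4}.
$$
We treat the two sides $s<\tau^2$ and $s>\tau^2$ separately, with a prime denoting differentiation in $\sigma$. On each side $|x_j'|=x_ju_j$ and $\alpha'=-\kappa\alpha$.

Since $Z(\hat\tau^2_{\rm RE})\ge1$ and $(x_j-1)^2Z$ vanishes at $s=\tau^2$,
$$
\{x_j(\hat\tau^2_{\rm RE})-1\}^2\le\sum_{\rm sides}\int\big[2|x_j-1|x_ju_j+(x_j-1)^2\{(\log Z)'\}_+\big]Z\,d\sigma . \tag{16}
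$$
We have $E[w_jZ]=2\alpha/(1+x_j)$. Under the probability measure with density proportional to $w_jZ$, the variables $w_i^\circ=(1+x_i)w_i/2$ are independent. They are $\chi^2_1$ for $i\ne j$ and $\chi^2_3$ for $i=j$. Moreover,
$$
(\log Z)'=-\kappa\pm Y,\qquad Y=\frac12\sum_i\frac{u_ix_i}{1+x_i}(w_i^\circ-1).
$$
Under this measure the second moment of $Y$ is at most $\frac52\|u\|^2$. Also $(|Y|-\kappa)_+\le Y^2/(4\kappa)$.

Let $\beta_j=\nu_j\max(1,x_j)$, which is non-decreasing in $j$, and let $\bar\beta=r^{-1}\sum_j\beta_j$. Multiply (16) by $\nu_jw_j$, take expectations and sum over $j$. With Chebyshev's inequality, this gives
$$
\begin{aligned}
E[\mathcal R]&\le\sum_{\rm sides}\int\alpha\sum_j\beta_j\Big(4u_j\gamma_j+\frac{5\gamma_j^2\|u\|^2}{2\kappa}\Big)d\sigma\\
&\le\sum_{\rm sides}\int\alpha\bar\beta\Big(16\kappa+\frac{5\|\gamma\|^2\|u\|^2}{2\kappa}\Big)d\sigma .
\end{aligned} \tag{17}
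$$
From $1-\gamma_j^2\le4/(1+x_j)$ we get $u_j^2\le u_j^2\gamma_j^2+4u_j\gamma_j/\sigma$, so that $\|u\|^2\le16\kappa^2+16\kappa/\sigma$. Further, $\|\gamma\|^2\le4\sigma\kappa$ and $\|\gamma\|^2\le4\log(1/\alpha)$. Hence
$$
\|\gamma\|^2\|u\|^2\le64\kappa^2\{1+\log(1/\alpha)\}.
$$

It remains to bound $\bar\beta$. Put $\bar\nu=r^{-1}\sum_j\nu_j$. If $s>\tau^2$, then $\bar\beta=\bar\nu$. If $s<\tau^2$, let $k=\lceil r/2\rceil\ge8$. Since $\beta_j$ is non-decreasing and $x_j$ is non-increasing,
$$
\bar\beta\le\frac1{r-k+1}\sum_{j\ge k}\nu_jx_j\le2x_k\bar\nu,\qquad \alpha\le(4/x_k)^{k/4}.
$$
Thus $\bar\beta\le8\bar\nu\alpha^{-1/2}$ on both sides. Substituting these bounds in (17) and using $\kappa\alpha\,d\sigma=-d\alpha$, we find
$$
E[\mathcal R]\le16\bar\nu\int_0^1\alpha^{-1/2}\{176+160\log(1/\alpha)\}\,d\alpha .
$$
The integral is finite and $\sum_j\nu_j=r\bar\nu$, which proves (i).

*Part (ii).* Lemma 1(i) and (8) give $\rho\le|r/S-1|+(r/S-1)^2$. The upper bound follows from (4) and (5).

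For the lower bound, take $q_j=1$ and $k=\lfloor\sqrt r\rfloor$. Choose the eigenvalues so that $B_j=1/2$ for $j\le k$ and $B_j=1-\delta$ for $j>k$. On the event $\sum_{j>k}w_j>r$, the equation $\sum_jw_jx_j=r$ forces $c\to\infty$ as $\delta\to0$. Hence $x_j\to0$ for $j\le k$. By Fatou's lemma,
$$
M_r(\hat\tau^2_{\rm FH})\ge\frac k{2r}P(\chi^2_{r-k}>r).
$$
The probability is positive for each $r\ge4$ and has a positive limit by the central limit theorem.

*Part (iii).* Take $\lambda_1=\dots=\lambda_{r-1}=1$, and let $\lambda_r\to0$ with $w$ and $\tau^2$ fixed. If $w_r<1$, then eventually $\hat\tau^2_{\rm PR}=0$, and $x_j-1=\tau^2$ for $j<r$. By Fatou's lemma,
$$
M_r(\hat\tau^2_{\rm PR})\ge P(\chi^2_1<1)\,\frac{r-1}r\,\frac{\tau^4}{1+\tau^2}.
$$
Now let $\tau^2\to\infty$. $\square$

**Proof of Proposition 1.** As in (3),
$$
E[(\hat\theta_1-\theta_1)^2]-D_1=D_1B_1\{E[w_1(x_1-1)^2]-1\}.
$$
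Take $D_1=1$, and let $D_2,\dots,D_m\to\infty$ with $w$ and $\tau^2$ fixed. For $j\ge2$, $x_j(s)\to1$ uniformly on bounded sets of $s$.

For the Fay–Herriot method, put $a=m-\sum_{j\ge2}w_j$. On the event $a>0$, the estimating equation gives $x_1\to\min(1+\tau^2,a/w_1)$.

For REML, the criterion to be minimized is $\sum_j(w_jx_j-\log x_j)$. Its terms with $j\ge2$ are bounded below by $1+\log w_j$, and its first term tends to infinity with $s$. The minimizer therefore stays bounded, and $x_1\to\min(1+\tau^2,1/w_1)$.

Since $E[1/w_1]=\infty$, Fatou's lemma shows in both cases that $\liminf E[w_1(x_1-1)^2]$ exceeds one when $\tau^2$ is large enough. $\square$
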